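# THE LITTLE-o RATE OF THE KRASNOSEL'SKIĬ–MANN ITERATION IN UNIFORMLY CONVEX SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Krasnosel'skiĭ–Mann iteration for a nonexpansive self-mapping of a convex set. We assume that the mapping has a fixed point and that the relaxation parameters $\alpha_k\in[0,1]$ satisfy $\sigma_k=\sum_{j\le k}\alpha_j(1-\alpha_j)\to\infty$. We prove that the residual is $o(1/\sqrt{\sigma_k})$ in every uniformly convex space, whatever its modulus of convexity. The rate follows from a summability estimate whose exponent is optimal in $L^p$ for $1<p<\infty$. We also prove that a Banach space $X$ is uniformly convex if and only if this rate holds for all such mappings in $\ell^2(X)$. In particular, it fails for some norms on $\ell^2$ that are arbitrarily close to the Hilbert norm.

2020 *Mathematics subject classification*: primary 47H09; secondary 46B20, 47H06, 47J26.

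*Keywords and phrases*: Krasnosel'skiĭ–Mann iteration, convergence rate, uniformly convex space, modulus of convexity, proximal point algorithm.

## 1. Introduction

Let $C$ be a convex subset of a real normed space $X$, and let $T:C\to C$ be a nonexpansive mapping whose fixed point set $\mathrm{Fix}(T)$ is nonempty. Given $x_0\in C$ and $\{\alpha_k\}\subset[0,1]$, the Krasnosel'skiĭ–Mann (KM) iteration [14, 16] is

$$x_{k+1}=(1-\alpha_k)x_k+\alpha_kT(x_k),\qquad k=0,1,2,\ldots. \tag{1.1}$$

Its progress is measured by the residual $r_k$, where

$$r_k:=\|(I-T)(x_k)\|,\qquad \tau_k:=\alpha_k(1-\alpha_k),\qquad \sigma_k:=\sum_{j=0}^k\tau_j .$$

In this introduction we assume that $\sigma_k\to\infty$.

Cominetti, Soto and Vaisman [7] proved that $r_k=O(1/\sqrt{\sigma_k})$ in every normed space, extending a result of Baillon and Bruck [2] for constant parameters. Bravo and Cominetti [3] showed that the constant obtained in [7] is sharp. In Hilbert spaces, Matsushita [17, Theorem 3.1] obtained the better rate

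$$r_k=o(1/\sqrt{\sigma_k}). \tag{1.2}$$

Special cases appear in [1, 8], and Combettes and Madariaga [6] recently gave a stochastic and inexact version, again in Hilbert spaces. Some assumption on the space is needed, because (1.2) fails for the shift on $\ell^1$ [7, Section 2.4].

The Hilbert space proof adds up the decreases of the distance to a fixed point in single steps. The same method applies in uniformly convex spaces, as Groetsch [12] showed; see [10] for recent explicit bounds. If the modulus of convexity is of power type $q$, the method gives $\sum_k\tau_kr_k^q<\infty$ and hence $r_k=o(\sigma_k^{-1/q})$. This is (1.2) when $q=2$, but it is weaker than the bound of [7] when $q>2$. Thus, even in $L^p$ with $p>2$, we know of no earlier general rate better than $O(1/\sqrt{\sigma_k})$.

We prove that (1.2) holds in every uniformly convex space. More precisely, put

$$E_j:=\max\{\sqrt{\sigma_k}\,r_k: 4^j\le\sigma_k<4^{j+1}\},\qquad j\ge1. \tag{1.3}$$

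If $\delta_X$ is the modulus of convexity and $u\ne x_0$ is a fixed point, then

$$\sum_{j=1}^\infty\delta_X\Big(\frac{E_j}{13\|x_0-u\|}\Big)\le1. \tag{1.4}$$

The idea is to apply uniform convexity to a long block of steps at once. For this we use the random walk argument of [7] with a function that measures how far two points are from having a large common part.

Section 2 contains two lemmas, and Section 3 contains the proofs of (1.2) and (1.4). In Section 4 we show that the resulting summability exponent is optimal in $L^p$, and that the validity of (1.2) in $\ell^2(X)$ characterises the uniform convexity of $X$. Section 5 gives an application to the under-relaxed proximal point algorithm.

## 2. Preliminaries

All normed spaces are real and nonzero. A mapping $T$ is *nonexpansive* if $\|T(x)-T(y)\|\le\|x-y\|$ for all $x,y$ in its domain. We write $\ell^2(X)$ for the space of square-summable sequences in $X$, and we put

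$$\sigma_{m,n}:=\sum_{k=m}^{n-1}\tau_k,\qquad t_n:=\sum_{k=0}^{n-1}\alpha_k\qquad(0\le m\le n).$$

The *modulus of convexity* of $X$ is the nondecreasing function

$$\delta_X(\epsilon):=\inf\{1-\tfrac12\|x+y\|:\ \|x\|\le1,\ \|y\|\le1,\ \|x-y\|\ge\epsilon\},\qquad 0\le\epsilon\le2.$$

The space is *uniformly convex* if $\delta_X(\epsilon)>0$ for all $\epsilon>0$. The modulus is of *power type* $q\ge2$ if $\delta_X(\epsilon)\ge c\epsilon^q$ for some $c>0$. For $1<p<\infty$, the modulus of $L^p$ is of power type $\max\{2,p\}$ [5, 13].

If $\|x\|,\|y\|\le\rho\le R$ and $R>0$, then

$$\tfrac12\|x+y\|\le\rho-R\,\delta_X(\|x-y\|/R). \tag{2.1}$$

To see this, take a unit vector $v$ with $x+y=\|x+y\|v$ and apply the definition of $\delta_X$ to $(x+(R-\rho)v)/R$ and $(y+(R-\rho)v)/R$.

For the iteration (1.1), the sequence $\{\|x_k-u\|\}$ is nonincreasing for each $u\in\mathrm{Fix}(T)$. So is $\{r_k\}$, because

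$$r_{k+1}\le\|x_{k+1}-T(x_k)\|+\|x_k-x_{k+1}\|=r_k .$$

**Lemma 2.1.** *Let $B$ be a convex subset of a real vector space and let $S:B\to B$. Let $\Phi:B\times B\to\mathbb R$ be convex, with*

$$\Phi(y,y)=0,\qquad \Phi(S(y),S(y'))\le\Phi(y,y')\qquad(y,y'\in B).$$

*Let $m<n$, $y_m\in B$ and $y_{k+1}=(1-\alpha_k)y_k+\alpha_kS(y_k)$ for $k\ge m$. Suppose that $M\ge0$ and $\Phi(y_m,S(y_j))\le M$ for $m\le j\le n$. Then, whenever $m\le i\le j\le n$ and $\sigma_{m,i}>0$,*

$$\Phi(y_i,y_j)\le\frac{M(t_j-t_i)}{\sqrt{\pi\sigma_{m,i}}},\qquad \Phi(y_i,S(y_i))\le\frac{M}{\sqrt{\pi\sigma_{m,i}}}.$$

**Proof.** For integers $i\ge m$ and $\nu\ge0$, define

$$P_i(\nu):=\frac1\pi\int_0^\pi\sin(\nu\theta)\cot\frac\theta2\,\prod_{k=m}^{i-1}\Big(1-4\tau_k\sin^2\frac\theta2\Big)\,d\theta .$$

Clearly $P_i(0)=0$. Let $\nu\ge1$. The identity

$$\sin(\nu\theta)\cot(\theta/2)=1+2\sum_{l=1}^{\nu-1}\cos l\theta+\cos\nu\theta$$

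gives $P_m(\nu)=1$. The addition formula for the sine gives

$$P_{i+1}(\nu)=\tau_iP_i(\nu+1)+(1-2\tau_i)P_i(\nu)+\tau_iP_i(\nu-1). \tag{2.2}$$

We have $4\tau_k\le1$, and $|\sin\nu\theta|\cot(\theta/2)\le2\nu\cos(\theta/2)$ on $(0,\pi)$. Substituting $s=\sin(\theta/2)$, we obtain

$$P_i(\nu)\le\frac{4\nu}\pi\int_0^\infty e^{-4\sigma_{m,i}s^2}\,ds=\frac{\nu}{\sqrt{\pi\sigma_{m,i}}}\qquad(\sigma_{m,i}>0). \tag{2.3}$$

Let $\xi_k$ be independent Bernoulli variables with means $\alpha_k$, and let $W_{ij}:=\sum_{k=i}^{j-1}\xi_k$. We claim that, for $m\le i\le j\le n$,

$$\Phi(y_i,S(y_j))\le M\,\mathbb E P_i(1+W_{ij}), \tag{2.4}$$

$$\Phi(y_i,y_j)\le M\,\mathbb E P_i(W_{ij}). \tag{2.5}$$

Fix $i$. If (2.4) holds for all $j$, then (2.5) follows by induction on $j$. Indeed, both sides vanish for $j=i$, and

$$\Phi(y_i,y_{j+1})\le(1-\alpha_j)\Phi(y_i,y_j)+\alpha_j\Phi(y_i,S(y_j))\le M\,\mathbb EP_i(W_{i,j+1}).$$

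For $i=m$, (2.4) is the hypothesis. If (2.4) and (2.5) hold for some $i$, then, for $i<j\le n$,

$$\begin{aligned}\Phi(y_{i+1},S(y_j))&\le(1-\alpha_i)\Phi(y_i,S(y_j))+\alpha_i\Phi(y_i,y_j)\\&\le M\,\mathbb E\big[(1-\alpha_i)P_i(1+W_{ij})+\alpha_iP_i(W_{ij})\big]\\&=M\,\mathbb EP_{i+1}(1+W_{i+1,j}).\end{aligned}$$

The last equality follows by averaging over $\xi_i$ and using (2.2). This proves the claim. Since $\mathbb EW_{ij}=t_j-t_i$, the lemma follows from (2.3). □

**Remark 2.2.** For $\Phi(y,y')=\|y-y'\|$, the bound on $\Phi(y_i,S(y_i))$ is the theorem of Cominetti, Soto and Vaisman [7]. The comparison with sums of Bernoulli variables is also theirs: $P_i(\nu)$ is a survival probability of their random walk, written as a Fourier integral. We need the lemma for two other choices of $\Phi$. The first is given next.

**Lemma 2.3.** *Let $C\subset X$ be convex with $0\in C$, and let $T:C\to C$ be nonexpansive with $T(0)=0$. Let $0\le\rho\le R$, $R>0$ and $B:=\{x\in C:\|x\|\le\rho\}$. For $x,y\in B$, let $\Gamma(x,y)$ be the infimum of the numbers $c\in[0,1]$ for which some $z\in C$ satisfies*

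$$\|z\|\le(1-c)\rho,\qquad\|x-z\|\le c\rho,\qquad\|y-z\|\le c\rho. \tag{2.6}$$

(i) *The function $\Gamma$ is convex, $0\le\Gamma\le1$, $\Gamma(x,x)=0$ and $\Gamma(T(x),T(y))\le\Gamma(x,y)$.*

(ii) *If $\Gamma(x,y)<1/2$, then $R\,\delta_X(\|x-y\|/R)\le\rho-\min\{\|x\|,\|y\|\}$.*

**Proof.** (i) The set of quadruples $(x,y,z,c)$ satisfying (2.6) is convex, and it contains $(x,y,0,1)$ and $(x,x,x,0)$. It is preserved when $T$ is applied to the first three entries.

(ii) Take $z$ and $c<1/2$ satisfying (2.6), and put $\lambda:=1/(2(1-c))\in[1/2,1]$ and $z':=\lambda z$. Then $\|z'\|\le\rho/2$ and

$$\|x-z'\|\le\lambda c\rho+(1-\lambda)\rho=\rho/2 .$$

Thus $x$ is the midpoint of $2z'$ and $2(x-z')$, both of norm at most $\rho$. By (2.1),

$$R\,\delta_X(2\|x-2z'\|/R)\le\rho-\|x\|.$$

The same inequality holds with $y$ in place of $x$. Finally, $\|x-y\|\le2\max\{\|x-2z'\|,\|y-2z'\|\}$. □

**Remark 2.4.** The point $z$ plays the role of the common part of two probability measures, as in proofs of the zero–two law for Markov operators [18]. Applying uniform convexity to a near equality in the triangle inequality that is preserved by $T$ is a device familiar from Bruck's work [4].

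## 3. Krasnosel'skiĭ–Mann iteration

We first bound the residual at the end of a block of steps in terms of the progress made towards a fixed point during that block.

**Theorem 3.1.** *Let $C$ be a convex subset of a normed space $X$, let $T:C\to C$ be nonexpansive and let $u\in\mathrm{Fix}(T)$. Let $\{x_k\}$ be generated by (1.1) with $\{\alpha_k\}\subset[0,1]$ and $x_0\ne u$, and put $d_k:=\|x_k-u\|$. If $m<n$ and $\sigma_{m,n}\ge1/2$, then $\sqrt{\sigma_{m,n}}\,r_n\le10d_0$ and*

$$\delta_X\Big(\frac{\sqrt{\sigma_{m,n}}\;r_n}{5d_0}\Big)\le\frac{d_m-d_n}{d_0}. \tag{3.1}$$

**Proof.** After a translation, we may assume that $u=0$. Put $\sigma:=\sigma_{m,n}$ and

$$\mathcal I:=\{s\in[0,2d_0]:d_0\,\delta_X(s/d_0)\le d_m-d_n\}.$$

This is an interval containing $0$. We have to show that $\sqrt\sigma\,r_n/5\in\mathcal I$.

*Step 1: short blocks.* Here we use the one-step estimate of [12]. The point $x_{j+1}$ is a convex combination of $x_j$, $T(x_j)$ and their midpoint, with weights $(1-\alpha_j)^2$, $\alpha_j^2$ and $2\tau_j$. Hence (2.1) gives

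$$d_{j+1}\le d_j-2\tau_jd_0\,\delta_X(r_j/d_0).$$

Summing, and using the monotonicity of $\{r_j\}$ and $\{d_j\}$, we find that

$$r_k\in\mathcal I\quad\text{whenever } m<k\le n\text{ and }\sigma_{m,k}\ge1/2. \tag{3.2}$$

This proves the theorem when $\sigma\le25$. Assume from now on that $\sigma>25$.

*Step 2: nearby iterates.* Let $l$ be the least index with $\sigma_{m,l}\ge\sigma/2$. Since $\tau_k\le1/4$,

$$\sigma_{l,n}\ge\sigma/2-1/4\ge\sigma/\pi. \tag{3.3}$$

Put $L:=\frac35\sqrt\sigma$. Call a pair $(i,j)$ *close* if $l\le i\le j\le n$ and $t_j-t_i\le L$.

Take $B$ and $\Gamma$ from Lemma 2.3 with $\rho=d_m$ and $R=d_0$. Lemma 2.1, with $S=T$, $\Phi=\Gamma$ and $M=1$, shows that every close pair satisfies

$$\Gamma(x_i,x_j)\le\frac{L}{\sqrt{\pi\sigma/2}}=\frac35\sqrt{\frac2\pi}<\frac12 .$$

Since $\|x_i\|,\|x_j\|\ge d_n$, Lemma 2.3(ii) gives $\|x_i-x_j\|\in\mathcal I$. Also $r_l\in\mathcal I$ by (3.2). Let $D$ be the largest of $r_l$ and the finitely many distances $\|x_i-x_j\|$ with $(i,j)$ close. Then $D\in\mathcal I$.

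*Step 3: the residual.* Let $l\le j\le n$. Starting at $l$, move repeatedly to the largest index not exceeding $j$ that forms a close pair with the current index, until $j$ is reached. Since $\alpha_k\le1$, every move except possibly the last increases $t_k$ by more than $L-1\ge\frac25\sqrt\sigma$. Therefore

$$\|x_l-x_j\|\le D+a(t_j-t_l),\qquad\text{where } a:=\frac{5D}{2\sqrt\sigma}.$$

It follows that

$$\|x_l-T(x_j)\|\le r_l+\|x_l-x_j\|\le2D+a(t_j-t_l). \tag{3.4}$$

On $C\times\mathbb R$, define

$$S(x,t):=(T(x),t+1),\qquad\Phi((x,t),(x',t')):=\|x-x'\|-a(t'-t).$$

The points $y_k:=(x_k,t_k)$ are KM iterates of $S$. The function $\Phi$ is convex, vanishes on the diagonal and does not increase under $S$. By (3.4), $\Phi(y_l,S(y_j))\le2D$ for $l\le j\le n$. Lemma 2.1 with initial index $l$, together with (3.3), now gives

$$r_n-a=\Phi(y_n,S(y_n))\le\frac{2D}{\sqrt{\pi\sigma_{l,n}}}\le\frac{2D}{\sqrt\sigma}.$$

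Hence $\sqrt\sigma\,r_n/5\le\frac9{10}D$, and so $\sqrt\sigma\,r_n/5\in\mathcal I$. □

The convergence rate follows by summing (3.1) over consecutive blocks.

**Theorem 3.2.** *Let $C$ be a convex subset of a uniformly convex space $X$, and let $T:C\to C$ be nonexpansive with $\mathrm{Fix}(T)\neq\emptyset$. Let $\{x_k\}$ be generated by (1.1), where $x_0\in C$, $\{\alpha_k\}\subset[0,1]$ and $\sigma_k\to\infty$. Then*

$$\|(I-T)(x_k)\|=o(1/\sqrt{\sigma_k}),$$

*and (1.4) holds for every fixed point $u\ne x_0$. If, in addition, $\delta_X$ is of power type $q$, then*

$$\sum_{j=1}^\infty E_j^q<\infty\qquad\text{and}\qquad\sum_{k=0}^\infty\tau_k\,\sigma_k^{q/2-1}\,r_k^q<\infty. \tag{3.5}$$

**Proof.** If $x_0$ is a fixed point, all residuals vanish. Otherwise, take $u\in\mathrm{Fix}(T)$ and use the notation of Theorem 3.1.

For $j\ge0$, let $n_j$ be the least $k$ with $\sigma_k\ge4^j$. Then $4^j-1/4\le\sigma_{0,n_j}<4^j$. For $j\ge1$ it follows that

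$$\sigma_{n_{j-1},n_j}\ge\tfrac{11}{16}\,4^j .$$

Also $E_j\le2^{j+1}r_{n_j}$, because $\{r_k\}$ is nonincreasing. Since $\sqrt{11}/40>1/13$, Theorem 3.1 yields

$$\delta_X\Big(\frac{E_j}{13d_0}\Big)\le\frac{d_{n_{j-1}}-d_{n_j}}{d_0}.$$

Summing over $j$ proves (1.4). The function $\delta_X$ is nondecreasing and positive on $(0,2]$, so $E_j\to0$. This says that $\sqrt{\sigma_k}\,r_k\to0$.

If $\delta_X$ is of power type $q$, the first part of (3.5) follows from (1.4). The second follows from

$$\sum_{k=n_j}^{n_{j+1}-1}\tau_k\sigma_k^{q/2-1}r_k^q\le E_j^q\sum_{k=n_j}^{n_{j+1}-1}\frac{\tau_k}{\sigma_k}\le4E_j^q. \qquad\square$$

**Remark 3.3.**

(a) Theorem 3.2 contains [17, Theorem 3.1] and makes no further assumption on $T$ or $\{\alpha_k\}$. No smoothness of the norm is needed.

(b) In $L^p$ with $2<p<\infty$, and for constant $\alpha_k=\alpha\in(0,1)$, (3.5) becomes $\sum_{k\ge1}(\sqrt k\,r_k)^p/k<\infty$. The bound of [7] says that $\sqrt k\,r_k$ is bounded, and the one-step estimate gives $\sum_kr_k^p<\infty$.

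## 4. Optimality

Throughout this section, $\{\alpha_k\}\subset[0,1]$ is any fixed sequence with $\sigma_k\to\infty$. We begin by determining exactly how slowly the numbers $E_j$ of (1.3) can decay in $L^p$.

**Theorem 4.1.** *Let $1<p<\infty$, let $q:=\max\{2,p\}$ and let $a_j\ge0$ for $j\ge1$. The following are equivalent.*

(i) *$\sum_ja_j^q<\infty$.*

(ii) *There are a closed convex set $C\subset L^p(0,1)$, a nonexpansive $T:C\to C$ with a fixed point, and $x_0\in C$ such that $E_j\ge a_j$ for all $j\ge1$.*

**Proof.** By (3.5), (ii) implies (i).

For the converse, note that the complex space $\ell^q$, viewed as a real space, embeds isometrically in $L^p(0,1)$. For $p\le2$, use independent Gaussian variables. For $p>2$, use disjointly supported, normalised copies of the map $z\mapsto\mathrm{Re}(ze^{2\pi\mathrm it})$. Let $C$ be the resulting subspace.

Choose $\mu_j\in\mathbb C$ with $|\mu_j|=1$ and $|1-\mu_j|=2^{-j-1}$. Put $T((z_j)):=(\mu_jz_j)$ and $x_0:=(3a_j)$. For $|\mu|=1$,

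$$|1-\alpha_k+\alpha_k\mu|^2=1-\tau_k|1-\mu|^2. \tag{4.1}$$

With $n_j$ as in the proof of Theorem 3.2,

$$\prod_{k<n_j}(1-4^{-j-1}\tau_k)\ge1-4^{-j-1}\sigma_{0,n_j}\ge\tfrac34 .$$

The $j$th coordinate therefore gives $E_j\ge2^jr_{n_j}\ge\frac{3\sqrt3}4a_j\ge a_j$. □

The next result is a converse of (1.4) for an arbitrary modulus.

**Theorem 4.2.** *Let $X$ be a Banach space, and let $\{\epsilon_j\}_{j\ge1}\subset(0,1]$ satisfy $\sum_j\delta_X(\epsilon_j)<\infty$. Then there are a closed convex cone $C\subset\ell^2(X)$, a nonexpansive $T:C\to C$ with $T(0)=0$, a point $x_0\in C$ and indices $k_1<k_2<\cdots$ such that*

$$\sigma_{k_{j+1}}\ge4\sigma_{k_j}\qquad\text{and}\qquad\sqrt{\sigma_{k_j}}\,r_{k_j}\ge\epsilon_j\qquad(j\ge1).$$

As in the example of Genel and Lindenstrauss [11], the orbit will pass through infinitely many coordinate blocks with little loss of norm. In each block it will also rotate slowly within an almost flat part of a sphere. We first describe one block.

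Let $v,w\in X$ satisfy $\|v\|=1$, $w\ne0$ and $\|v\pm w\|\le\Lambda\le2$. Let $N\ge2$ be an integer and $\omega:=\pi/N$. Let $Y$ be the space of functions $y:\mathbb Z/2N\mathbb Z\to X$, with $\|y\|^2:=\frac1{2N}\sum_\nu\|y(\nu)\|^2$. For $h\in\mathbb R$ and $\zeta\in\mathbb C$, let $[h,\zeta]\in Y$ be the function

$$\nu\mapsto hv+\tfrac1{12}\mathrm{Re}(\zeta e^{\mathrm i\omega\nu})\,w .$$

The cyclic shift $U$ is a linear isometry of $Y$ with $U[h,\zeta]=[h,e^{\mathrm i\omega}\zeta]$. Moreover,

$$\max\Big\{|h|,\frac{\|w\||\zeta|}{17}\Big\}\le\|[h,\zeta]\|\le\Lambda\max\Big\{|h|,\frac{|\zeta|}{12}\Big\}. \tag{4.2}$$

For the lower bound, note that $[h,\zeta]$ has mean value $hv$, and that $\frac12(I-U^N)[h,\zeta]=[0,\zeta]$ has norm $\|w\||\zeta|/(12\sqrt2)$. The upper bound holds at each $\nu$, because the four points $\pm v\pm w$ have norm at most $\Lambda$.

Let $K:=\{[h,\zeta]:|\zeta|\le h\}$. Define $F:[0,\infty)\times K\to K$ by $F(0,0):=0$ and otherwise by

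$$F(b,[h,\zeta]):=\Big[\varrho,\frac{h\zeta+b^2}{\varrho}\Big],\qquad\varrho:=\sqrt{h^2+b^2}.$$

Since $|h\zeta+b^2|\le\varrho^2$, the mapping $F$ takes values in $K$ and is continuous.

**Lemma 4.3.** *For $b,b'\ge0$ and $y,y'\in K$,*

$$\|F(b,y)-F(b',y')\|^2\le\|y-y'\|^2+\Lambda^2|b-b'|^2 .$$

**Proof.** On the open segment between two distinct points of $[0,\infty)\times K$ we have $\varrho>0$. Denote differentiation along such a segment by a dot. It suffices to prove that $\|\dot F\|^2\le\|\dot y\|^2+\Lambda^2\dot b^2$.

Write $y=[h,\zeta]$, $h=\varrho\cos\theta$ and $b=\varrho\sin\theta$, with $0\le\theta\le\pi/2$. Then $F=\cos\theta\,y+b\sin\theta\,[1,1]$. Since $b\cos\theta=h\sin\theta$,

$$\dot F=\cos\theta\,\dot y+\sin\theta\,[\dot b,\ \dot b+\dot\theta(h-\zeta)].$$

We have $|h-\zeta|\le2h$ and $\varrho\dot\theta=\dot b\cos\theta-\dot h\sin\theta$. Also $|\dot h|\le\|\dot y\|$ by (4.2). Hence

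$$|\dot b+\dot\theta(h-\zeta)|\le3|\dot b|+2\sin\theta\cos\theta\,\|\dot y\|.$$

By (4.2) and $\Lambda\le2$, $\|\dot F\|$ is at most the larger of

$$\cos\theta\,\|\dot y\|+\sin\theta\,\Lambda|\dot b|\qquad\text{and}\qquad\cos\theta\,(1+\tfrac13\sin^2\theta)\|\dot y\|+\tfrac14\sin\theta\,\Lambda|\dot b|.$$

Both are at most $(\|\dot y\|^2+\Lambda^2\dot b^2)^{1/2}$ by the Cauchy–Schwarz inequality. For the second, put $s=\sin^2\theta$ and use

$$(1-s)(1+s/3)^2+s/16\le1-2s/9+s/16\le1. \qquad\square$$

**Proof of Theorem 4.2.** For each $j\ge1$, choose $f_j,f_j'$ in the unit ball of $X$ with $\|f_j-f_j'\|\ge\epsilon_j$ and

$$\Lambda_j^{-1}:=\tfrac12\|f_j+f'_j\|\ge\max\{\tfrac12,\ 1-\delta_X(\epsilon_j)-2^{-j}\}.$$

This is possible by the definition of $\delta_X$, since the pair $f$, $(1-\epsilon_j)f$ with $\|f\|=1$ has a midpoint of norm at least $1/2$. Put

$$v_j:=\tfrac12\Lambda_j(f_j+f_j'),\qquad w_j:=\tfrac12\Lambda_j(f_j-f_j').$$

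Then $\|v_j\|=1$, $\|w_j\|\ge\epsilon_j/2$ and $\|v_j\pm w_j\|\le\Lambda_j\in[1,2]$. Also $\prod_j\Lambda_j<\infty$.

*Step 1: the mapping.* We shall choose numbers $\lambda_j\in(0,1]$ for $j\ge0$, and integers $N_j\ge2$ for $j\ge1$. Let $\omega_j,Y_j,U_j,K_j,F_j$ be the objects constructed above from $v_j,w_j,N_j$. The $\ell^2$-sum of $\mathbb R,Y_1,Y_2,\ldots$ embeds isometrically in $\ell^2(X)$. Let $C$ be the closed convex cone of its elements $x=(h_0,y_1,y_2,\ldots)$ with $h_0\ge0$ and $y_j=[h_j,\zeta_j]\in K_j$. Define

$$T(x)_0:=\lambda_0h_0,\qquad T(x)_j:=U_jF_j(b_j,\lambda_jy_j),\qquad b_j:=\frac{\sqrt{1-\lambda_{j-1}^2}}{\Lambda_j}\,h_{j-1}\quad(j\ge1).$$

For $x,x'\in C$, Lemma 4.3 gives

$$\|T(x)_j-T(x')_j\|^2\le\lambda_j^2\|y_j-y_j'\|^2+(1-\lambda_{j-1}^2)|h_{j-1}-h_{j-1}'|^2 .$$

Summing and using (4.2), we obtain $\|T(x)-T(x')\|\le\|x-x'\|$. Since $T(0)=0$, it also follows that $T$ maps $C$ into $C$.

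Start (1.1) at $x_0=(H_0,0,0,\ldots)$, where $H_0>240\prod_{i\ge1}\Lambda_i$. Write $h_j(k),\zeta_j(k),b_j(k)$ for the quantities belonging to $x_k$, and put $b_0(k):=0$. A hat denotes a coordinate of $T(x_k)$. Thus

$$\hat h_j=\sqrt{\lambda_j^2h_j^2+b_j^2},\qquad\hat\zeta_j=e^{\mathrm i\omega_j}\,\frac{\lambda_j^2h_j\zeta_j+b_j^2}{\hat h_j}, \tag{4.3}$$

where $\hat\zeta_j=0$ if $\hat h_j=0$.

These scalar recursions make sense for every real $\omega_j$. For fixed $k$, $h_j(k)$ depends only on $\lambda_0,\ldots,\lambda_j$. The numbers $\zeta_j(k)$ and $\hat\zeta_j(k)$ depend only on these parameters and on $\omega_j$. In each case the dependence is continuous.

By (4.3),

$$h_j(k+1)\le h_j(k)-(1-\lambda_j)\alpha_kh_j(k)+\alpha_kb_j(k).$$

Since $b_{j+1}(k)\le h_j(k)$, summation over $k$ and induction on $j$ give

$$\sum_k\alpha_kb_j(k)<\infty\qquad\text{if }\lambda_0,\ldots,\lambda_{j-1}<1. \tag{4.4}$$

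Let $g_j(k)$ denote the value of $h_j(k)$ when $\lambda_j=1$. This sequence is nondecreasing in $k$ and bounded by $\|x_0\|$. Let $H_j$ be its limit, which depends only on $\lambda_0,\ldots,\lambda_{j-1}$. For $j=0$ this agrees with the notation above.

*Step 2: passing to the next block.* We show that, for fixed $\lambda_0,\ldots,\lambda_{j-1}$,

$$\liminf_{\lambda_j\uparrow1}H_{j+1}\ge H_j/\Lambda_{j+1}. \tag{4.5}$$

Fix an index $m$ and $\lambda_j<1$. Put $A:=h_j(m)$ and $\kappa:=(1-\lambda_j^2)^{1/2}$. On the positive quadrant of the Euclidean plane, consider

$$V(a,c):=\big(\lambda_ja,\sqrt{c^2+\kappa^2a^2}\big).$$

Define $z_k=(a_k,c_k)$ for $k\ge m$ by $z_m:=(A,0)$ and $z_{k+1}:=(1-\alpha_k)z_k+\alpha_kV(z_k)$. By (4.3) and induction,

$$h_j(k)\ge a_k,\qquad\Lambda_{j+1}g_{j+1}(k)\ge c_k .$$

Since $V$ preserves the Euclidean norm,

$$|z_{k+1}|^2=|z_k|^2-\tau_k|V(z_k)-z_k|^2 .$$

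The sequence $\{a_k\}$ decreases to $0$ because $\sum_k\alpha_k=\infty$, and $\{c_k\}$ increases to a limit $c_\infty\le A$. Each coordinate of $V(z_k)-z_k$ has absolute value at most $\kappa A$. Using $\tau_k\le\alpha_k$, we obtain

$$A^2-c_\infty^2\le\kappa A\sum_{k\ge m}\big(|a_{k+1}-a_k|+|c_{k+1}-c_k|\big)\le2\kappa A^2 .$$

Thus $(\Lambda_{j+1}H_{j+1})^2\ge(1-2\kappa)A^2$. As $\lambda_j\uparrow1$, we have $\kappa\to0$ and $A\to g_j(m)$. Letting $m\to\infty$ afterwards proves (4.5).

*Step 3: a large residual.* Let $j\ge1$, and suppose that $\lambda_0,\ldots,\lambda_{j-1}<1$, $H_j>240$ and $\lambda_j=1$. We show that there are arbitrarily large indices $k_j$ for which a suitable $N_j$ gives

$$\sqrt{\sigma_{k_j}}\,|\zeta_j(k_j)-\hat\zeta_j(k_j)|>34. \tag{4.6}$$

By (4.3) and $|\zeta_j|\le h_j$,

$$|\hat\zeta_j(k)-e^{\mathrm i\omega_j}\zeta_j(k)|\le2b_j(k). \tag{4.7}$$

Using (4.4), choose $m$ with $g_j(m)>240$ and $\sum_{k\ge m}\alpha_kb_j(k)\le1$. When $\omega_j=0$, (4.3) gives $\zeta_j(k)=g_j(k)$ for all $k$. Hence $|\zeta_j(m)|>240$ for all sufficiently small $\omega_j$.

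The series $\sum\alpha_k/\sqrt{\sigma_k}$, taken over $\sigma_k>0$, diverges, since its partial sum up to $n$ is at least $\sqrt{\sigma_n}$. By (4.4), there are therefore arbitrarily large $k$ with $b_j(k)\le1/\sqrt{\sigma_k}$. Let $k_j>m$ be such an index, and put $\sigma:=\sigma_{k_j}$ and $N_j:=\lceil\pi\sqrt\sigma\rceil$. If $k_j$ is large enough, then

$$\sigma\ge1,\qquad|\zeta_j(m)|>240,\qquad\tfrac12\le\sqrt\sigma\,|1-e^{\mathrm i\omega_j}|\le1 .$$

By (4.1),

$$\prod_{k=m}^{k_j-1}|1-\alpha_k+\alpha_ke^{\mathrm i\omega_j}|\ge\prod_{k=m}^{k_j-1}(1-\tau_k/\sigma)^{1/2}\ge e^{-1}>\tfrac13 .$$

By (4.7),

$$|\zeta_j(k+1)|\ge|1-\alpha_k+\alpha_ke^{\mathrm i\omega_j}|\,|\zeta_j(k)|-2\alpha_kb_j(k).$$

Each of the multipliers is at most $1$, so $|\zeta_j(k_j)|\ge80-2=78$. Using (4.7) once more, we see that the left side of (4.6) is at least $39-2>34$.

*Step 4: choice of the parameters.* We proceed inductively, maintaining the inequality

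$$H_j>240\prod_{i>j}\Lambda_i. \tag{4.8}$$

It holds for $j=0$. By (4.5), we can choose $\lambda_0<1$ so that it holds for $j=1$.

Suppose that $j\ge1$, that $\lambda_0,\ldots,\lambda_{j-1}<1$ have been chosen and that (4.8) holds. Choose $k_j$ and $N_j$ by Step 3, with $\sigma_{k_j}\ge4\sigma_{k_{j-1}}$ if $j\ge2$. By continuity and (4.5), we can then choose $\lambda_j<1$ so close to $1$ that (4.6) remains true and (4.8) holds for $j+1$. Later choices do not affect (4.6).

For the resulting mapping, (4.2) and (4.6) give

$$\sqrt{\sigma_{k_j}}\,r_{k_j}\ge\frac{34\|w_j\|}{17}\ge\epsilon_j\qquad(j\ge1). \qquad\square$$

**Corollary 4.4.** *A Banach space $X$ is uniformly convex if and only if (1.2) holds for every closed convex set $C\subset\ell^2(X)$, every nonexpansive $T:C\to C$ with a fixed point and every $x_0\in C$.*

**Proof.** If $X$ is uniformly convex, then so is $\ell^2(X)$ by a theorem of Day [9], and Theorem 3.2 applies. Otherwise $\delta_X(\epsilon)=0$ for some $\epsilon\in(0,1]$, and Theorem 4.2 applies with $\epsilon_j=\epsilon$ for all $j$. □

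**Remark 4.5.**

(a) Let $X$ be the plane with a polygonal norm close to the Euclidean norm. Corollary 4.4 shows that, for every $\eta>0$, (1.2) fails for some norm on $\ell^2$ within a factor $1+\eta$ of the Hilbert norm.

(b) Let $X$ be the $\ell^2$-sum of the planes $(\mathbb R^2,\|\cdot\|_n)$, $n\ge2$. Then $X$ is not uniformly convex, but $\ell^2(X)$ is strictly convex and isomorphic to $\ell^2$. Thus strict convexity and superreflexivity together do not imply (1.2).

(c) If $\dim X\ge2$, there are $a,b>0$ with $\delta_{\ell^2(X)}(\epsilon)\ge a\,\delta_X(b\epsilon)$ [15, Section 1.e]. In $\ell^2(X)$, the upper estimate (1.4) and the lower estimate of Theorem 4.2 therefore involve the same modulus, up to constants.

## 5. Proximal point algorithm

A set-valued mapping $A$ on a Banach space $X$ is *accretive* if

$$\|x-y\|\le\|x-y+\lambda(x'-y')\|\qquad(x'\in A(x),\ y'\in A(y),\ \lambda>0).$$

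It is *$m$-accretive* if, in addition, $I+A$ is surjective. In that case the resolvent $J_A:=(I+A)^{-1}$ is a nonexpansive self-mapping of $X$ with $\mathrm{Fix}(J_A)=A^{-1}(0)$. The under-relaxed proximal point algorithm for the inclusion $0\in A(u)$ is

$$x_{k+1}=(1-\alpha_k)x_k+\alpha_kJ_A(x_k),\qquad\{\alpha_k\}\subset[0,1]. \tag{5.1}$$

**Theorem 5.1.** *Let $A$ be an $m$-accretive mapping on a uniformly convex Banach space, with $A^{-1}(0)\ne\emptyset$. Let $\{x_k\}$ be generated by (5.1), and suppose that $\sigma_k\to\infty$. Then*

$$\mathrm{dist}\big(0,A(J_A(x_k))\big)\le\|(I-J_A)(x_k)\|=o(1/\sqrt{\sigma_k}).$$

**Proof.** We have $(I-J_A)(x_k)\in A(J_A(x_k))$. Apply Theorem 3.2 with $T=J_A$. □

**Remark 5.2.** In Hilbert spaces, [17, Theorem 4.2] allows parameters in $[0,2]$, because $2J_A-I$ is nonexpansive there. That property can fail in other spaces. Theorem 5.1 does not cover over-relaxation or the choice $\alpha_k\equiv1$.
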